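# Exact Limits of Online Topology Tracking for Sparse Random Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online estimators can follow a causality graph that changes slowly enough. This paper determines how slow is enough for large sparse random networks. The data follow a stable first-order Gaussian vector autoregressive (VAR) model without self-loops. Edges are born at Poisson times, with uniformly random sources, bounded symmetric weights and arbitrary lifetimes of finite mean. The mean degree grows faster than log N and slower than any power of the number N of nodes. As N → ∞, a scalar formula gives the smallest attainable one-step prediction error, and its minimizers give thresholds for the edges that can and cannot be identified. An online algorithm with O(N²) operations per sample attains these limits when it is given the initial graph, and under an explicit condition it does not need that graph. For edges of equal energy, the topology can be tracked if its entropy rate is below the Gaussian channel capacity of a node. Above that rate, even offline estimators find only a negligible fraction of the edges.

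## I. Introduction

The support of a VAR coefficient matrix records which time series help to predict which others. In many networks this graph is rewired continually, so that there is no stationary stretch from which to estimate it. Three questions then arise. How fast may the graph change before it can no longer be followed? What do the changes cost in prediction accuracy? How much is lost by working online at a fixed cost per sample?

Fixed sparse VAR graphs can be estimated by regularized least squares [1], [2], and batch extensions allow smooth variation [3] or separated breaks [4]. Zaman, Lopez Ramos, Romero and Beferull-Lozano [5] introduced the online algorithms TISO and TIRSO, and bounded the tracking error of the latter by the movement of its instantaneous minimizers. Further methods for tracking sparse vectors or graphs appear in [6]–[9]. These works give upper bounds or empirical evidence. They do not determine the optimal error or the rate of change at which tracking becomes impossible.

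Sharp results are available for *static* sparse regression with independent Gaussian regressors, which behaves like a multiple-access channel [10]. Recovery is all-or-nothing for equal coefficients [11], and a variational formula covers more general priors [12]. Efficient algorithms are not expected to reach these limits in general [13]. Such gaps can be closed when one may design the system, through power allocation [14] or spatial coupling [15]. The closest mechanism to the one used here is that of Truhachev and Schlegel [16], who approach capacity by transmitting coded streams at regular time offsets and cancelling them iteratively.

Nothing can be designed in topology tracking. Edges arrive at unknown times, with unknown weights and lifetimes, and the regressors are produced with feedback by the graph being estimated. We show that the arrival of edges in time nevertheless has the effect of spatial coupling. For the random first-order model of Sec. II, under assumptions A1–A3 and as N → ∞, the results are as follows.

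- **(R1)** Given the initial graph, an online algorithm comes arbitrarily close to an explicit prediction error E\*, at every node and over any polynomial horizon. It finds almost all edges whose energy exceeds an explicit threshold.
- **(R2)** No causal predictor improves on E\* over long windows, whatever its complexity. No offline estimator finds a non-negligible fraction of the edges below a second threshold. The two thresholds coincide when a scalar potential has a unique minimizer.
- **(R3)** For edges of equal energy, the critical entropy rate of the topology is half of Geweke's measure of causality [17].
- **(R4)** Without the initial graph, the algorithm attains the value of the potential at the largest solution of a fixed-point equation. This is optimal whenever that solution minimizes the potential.

Several ideas are borrowed. The potential is of the kind found in the static theory [11], [12]. Searching a least-squares residual for new support elements appears in [6], and successive thresholding in [14]. Comparing a profile with its shift comes from proofs of threshold saturation [15], [18]. To our knowledge, the exact causal prediction error, its attainment online, and the converse for a network with feedback are new.

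Sec. II presents the model and Sec. III the algorithm. Sec. IV states the theorems, Sec. V evaluates them in examples, and Sec. VI concludes. The proofs are in the supplementary material.

**Notation.** Logarithms are natural. The symbol ‖·‖ denotes the Euclidean or operator norm, and ‖·‖_F the Frobenius norm. We write 𝔼[Z; F] for the expectation of Z times the indicator of F. The rounding of time lengths to integers is ignored.

## II. Preliminaries

### A. Time-Varying Causality Graphs

Consider the model

$$y[t]=A[t]\,y[t-1]+u[t]\in\mathbb R^N, \tag{1}$$

and let $a_n[t]^\top$ be the n-th row of A[t]. Fix h > 0, let d be the mean in-degree, and set

$$\Lambda=\frac{d\log N}{h}.$$

Edges into each node n are born according to independent Poisson processes on the real line, of rate d/Λ. Each edge independently receives a source, uniform among the nodes other than n, and an independent mark (w, ℓ) with 𝔼ℓ = 1. It lives for a time ℓΛ, during which it adds w/√d to the corresponding entry of $a_n[t]$.

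Thus Λ is the mean lifetime. Naming a source takes about log N nats, so h is the *entropy rate of the topology*, per node and per sample. Define

$$s=\mathbb E[w^2\ell],\qquad v=\frac1{1-s},\qquad Z=v\,w^2\ell .$$

For s < 1, Appendix A shows that each series is asymptotically white with variance v. We call Z the *energy* of an edge. Note that 𝔼Z = v − 1.

### B. The Tracking Potential

For V ≥ 1, let ψ(V) = log V − 1 + 1/V ≥ 0, and define

$$\Phi(V)=\psi(V)+\mathbb E\min\{Z/V,\,2h\},\qquad \Phi^*=\min_{V\ge1}\Phi(V),\qquad E^*=\exp\Phi^*. \tag{2}$$

The expectation in (2) is the minimum over τ of 𝔼[Z; Z ≤ τ]/V + 2hℙ(Z > τ). Minimizing over V first gives

$$E^*=\min_{\tau\in[0,\infty]}\big(1+\mathbb E[Z;Z\le\tau]\big)\exp\big(2h\,\mathbb P(Z>\tau)\big). \tag{3}$$

In (3), weak edges act as noise, and the remaining edges multiply the error by the exponential of twice their entropy rate. The same calculation shows that every minimizer of Φ solves

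$$V=1+\mathbb E[Z;\,Z\le 2hV]. \tag{4}$$

Let $V_-$ and $V_+$ be the smallest and largest minimizers of Φ, and let $V_c$ be the largest solution of (4). Then $1\le V_-\le V_+\le V_c\le v$. The right side of (4) is bounded and nondecreasing, so it is smaller than V for all $V>V_c$.

## III. Online Topology Tracking

Divide time into blocks of B samples, block b being ((b−1)B, bB]. The algorithm keeps a list of sources for each node, cancels their contribution from the last X blocks, and searches the residuals for new sources.

**Procedure 1: Tracking by successive cancellation** (run for each node n)

**Input:** B, X, ε, and an initial set of nodes $\mathcal D_0$.

At the end of block i = 1, 2, … (*round i*):

1. Let $\mathcal L_i$ be the union of the sets $\mathcal D_{i'}$ with max(0, i−3X) ≤ i′ < i.
2. For each block b with max(1, i−X+1) ≤ b ≤ i, regress $y_n[t]$ on $(y_j[t-1])_{j\in\mathcal L_i}$ by least squares over that block. Call the residual $r_b[t]$.
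3. For each $j\notin\mathcal L_i\cup\{n\}$, compute over these blocks
$$\mathrm{score}_j=B\sum_b\frac{\big(\sum_{t\in b}y_j[t-1]\,r_b[t]\big)^2}{\sum_{t\in b}y_j^2[t-1]\ \sum_{t\in b}r_b^2[t]} .$$
4. Report $\mathcal D_i=\{j:\mathrm{score}_j>2(1+\varepsilon)\log N\}$.
5. During block i+1, let $\hat a_n[t]$ be the fit from block i, and predict $y_n[t]$ by $\hat a_n[t]^\top y[t-1]$.

The procedure is *seeded* if $\mathcal D_0$ is the in-neighborhood of n at time 0. A node j ≠ n is *false at round i* if no edge from j to n is alive during the last X blocks.

Below, B is a constant fraction of Λ, X is constant, and the lists have size O(d) with high probability. The whole network then needs O(N²) operations per sample, amortized over a block, which is the order required by TISO. It stores O(Nd log N) numbers.

A heuristic calculation explains the design. Suppose that all edges have ℓ = 1 and energy Z, and that each is found at age DΛ, where D < 1. After cancellation, a sample of age xΛ has residual variance 1 + Z(D − x). An edge of age DΛ therefore has a score of about

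$$\frac{\log N}{h}\int_0^D\frac{Z\,dx}{1+Z(D-x)}=\frac{\log N}{h}\log(1+ZD).$$

This reaches 2 log N when the current residual variance 1 + ZD equals exp(2h). In contrast with a forgetting factor, the score gives *older* samples more weight, since more interference has been removed from them.

## IV. Theoretical Results

All results use the following assumptions.

- **A1.** *Sparsity and horizon:* h is fixed, d/log N → ∞, log d = o(log N), and the horizon is $T=N^c$ for a fixed c > 0.
- **A2.** *Marks:* The law of (w, ℓ) is fixed and invariant under w ↦ −w. The weight w is bounded and nonzero, ℓ > 0, 𝔼ℓ = 1, and s < 1.
- **A3.** *Innovations:* The u[t] are independent standard Gaussian vectors, independent of the graph. Recursion (1) starts from zero at time −Λ.

A statement holds *whp* if, with probability tending to one as N → ∞, it holds simultaneously for all nodes and all times, blocks or windows within the horizon.

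### A. Performance of the Online Algorithm

**Theorem 1.** *Assume A1–A3. For every δ > 0 there are constants m, X, ε such that the seeded Procedure 1 with B = Λ/m satisfies the following whp.*

1. *On every block after the first, the average squared prediction error is at most E\* + δ. Moreover, $1+v\|\hat a_n[t]-a_n[t]\|^2\le E^*+\delta$ for all t > B.*
2. *Among the edges into n born in block b ≥ 1 with $Z>2hV_+$, all but δd/m have their source in $\mathcal L_{b+X+1}$. Each $\mathcal D_i$ contains at most δd/m false nodes.*

*Proof:* See Appendix B. ∎

About d/m edges into n are born per block, so misses and false reports are both a fraction δ of the births.

The tracking bounds of [5] require a well-conditioned N × N sample covariance, and hence an effective window of at least order N. Here the graph is renewed every $\Lambda=N^{o(1)}$ samples.

### B. A Converse for Arbitrary Estimators

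**Theorem 2.** *Assume A1–A3. For every δ > 0 and every sufficiently large constant H, the following hold whp for the windows 𝒲 ⊂ (Λ, T] of HΛ consecutive times.*

1. *Any given predictor of $y_n[t]$ from the samples before t has average squared error at least E\* − δ on 𝒲.*
2. *Let a given rule map the entire record to a list of $N^{o(1)}$ nodes for each n and 𝒲. Among the edges into n born in 𝒲 with $Z<2hV_-$, at most δHd have their source in the list.*

*Both statements remain true if the estimator for node n is told the graph at time 0, all edges into other nodes, and the birth times and marks of all edges.*

*Proof:* See Appendix C. ∎

Together, the two theorems show that E\* is the optimal prediction error. A predictor that knows A[t] has error 1, so the optimal dynamic regret against the true coefficients is E\* − 1 per node and sample.

When Φ has a unique minimizer, the theorems also classify every edge whose energy is not exactly at the threshold. Unlimited computation and access to future samples then give no advantage in finding edges.

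### C. Tracking Without the Initial Graph

**Theorem 3.** *Assume A1–A3 and let $\mathcal D_0=\emptyset$. For every δ > 0 there are constants m, X, ε, H₀ such that the conclusions of Theorem 1 hold from time H₀Λ on, with E\* replaced by $\exp\Phi(V_c)$ and $V_+$ replaced by $V_c$.*

*Proof:* See Appendix D. ∎

In particular, no seed is needed for optimality if (4) has a unique solution.

## V. Examples and Analysis

### A. Edges of Equal Energy

**Corollary 1.** *Assume A1–A3 and that w²ℓ is constant. Then*

$$E^*=\min\{\exp(2h),\,v\}.$$

*If h < ½ log v, the seeded procedure finds all but an arbitrarily small fraction of the edges. If h < s/2, it does so without a seed, after a transient. If h > ½ log v, the impossibility statement of Theorem 2 applies to all edges.*

*Proof:* Here Z = v − 1, so (3) gives E\*, and only 1 and v can solve (4). If 1 solves it, then Φ(1) = 2h. If v solves it, then Φ(v) = log v.

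For 2h < log v it follows that $V_+=1$, and Z ≥ log v > 2h. For 2h > log v it follows that $V_-=v$, and Z ≤ v log v < 2hv. Finally, v solves (4) exactly when 2h ≥ s. ∎

The threshold ½ log v is the capacity of a Gaussian channel with signal-to-noise ratio v − 1. Also, log v is the logarithm of the ratio between the prediction variances of a node without and with the other series, which is Geweke's measure [17]. In this model, that measure therefore gives the speed at which a graph may change and remain identifiable.

### B. Markovian Edges and Slow Changes

Let w = ±√s and let ℓ be exponential, so that edges die at a constant rate. Then

$$E^*=\min_{x\in[0,\infty]}\Big(v-(v-1)(1+x)e^{-x}\Big)\exp\big(2he^{-x}\big).$$

If the minimizer x is unique, the identifiable edges are those that live longer than xΛ.

For any law satisfying A2, we have 𝔼 min{Z/v, 2h} ≤ Φ\* ≤ 2h. Hence E\* = 1 + 2h + o(h) as h → 0. To first order, the cost of slow rewiring depends only on its entropy rate.

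## VI. Conclusions

For sparse random first-order Gaussian VAR networks with edge births and deaths, the optimal prediction error was determined and shown to be attainable online from a known initial graph. The results are asymptotic, and no claim is made about their accuracy at moderate N. Higher orders and self-loops are not covered. It also remains open whether an efficient algorithm can attain E\* without the initial graph when $\Phi(V_c)>\Phi^*$.

# Supplementary Material

## Appendix A. Structure of the Network

A *window* 𝒲 is a set of O(Λ) consecutive times ending in [0, T]. Let Γ be the directed multigraph of the edges alive at some time in 𝒲 or in the preceding Λ steps. Parents and children refer to Γ, and Pa is the set of parents of n. A source is *repeated* if it has several edges into n in Γ.

Let f be a fixed bounded function of ((birth time − t)/Λ, w, ℓ) that vanishes unless the edge is alive within O(Λ) of t. Then whp

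$$\frac1d\sum_{\text{edges into }n}f=\int\mathbb E f(b,w,\ell)\,db+o(1). \tag{5}$$

Indeed, by Bernstein's inequality for Poisson sums, any fixed deviation has probability exp(−Ω(d)), which is smaller than every power of 1/N. In particular, |Pa| = O(d).

A walk is *non-backtracking* if it never uses the same edge twice in succession. Directions are ignored.

**Lemma 1.** *For each fixed k, whp any two nodes of Γ, possibly equal, are joined by $O_k(1)$ non-backtracking walks of length at most k. Also, any ν ≤ d² nodes span O(ν) edges.*

*Proof:* The number of edges spanned by ν given nodes is Poisson with mean at most $N^{-1+o(1)}$. Put $C_0=\lceil c\rceil+3$. A union bound shows that whp no ν ≤ d² nodes span $2\nu+C_0$ edges, and that for bounded ν, no ν nodes span $\nu+C_0$ edges.

Take a breadth-first tree of the ball of radius k around a node. The ball has at most $C_0$ other edges, since $C_0+1$ of them, together with their paths to the root, would contradict the last statement. A non-backtracking walk with given ends is determined by its sequence of steps outside the tree. Hence there are at most $(2C_0+1)^k$ such walks. ∎

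The case k = 2 shows that only O(1) edges into n have a source that is repeated or is a child of n.

**Lemma 2.** *There are constants C and θ < 1 such that whp $\|A[t]\cdots A[t-i+1]\|\le C\theta^i$ whenever −Λ ≤ t − i ≤ t ≤ T.*

*Proof:* We compare moments with a smaller Gaussian matrix, as in [19]. Fix k, and let Π be a product of k consecutive matrices. Set to zero every entry that carries more than $C_0+1$ edges during these k times. By the preceding proof, whp this changes nothing.

The processes at different entries are independent and symmetric. Their second moments are at most s/(N−1), and their squares are at most s/D, for some D of order d. Hence a product of 2a values of one entry has mean at most $\frac{s}{N-1}(s/D)^{a-1}$, and odd products have mean zero.

Let q = ⌈(c+3) log N⌉. Expand $\mathbb E\,\mathrm{tr}(\Pi\Pi^\top)^q$, and group the index sequences by their pattern of equalities. A contributing pattern with ν distinct indices and p distinct entries has ν − 1 ≤ p ≤ kq. It contributes at most

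$$N(N-1)^{\nu-1}\Big(\frac s{N-1}\Big)^p\Big(\frac sD\Big)^{kq-p}\le N\Big(\frac sD\Big)^{kq}D^{\nu-1}.$$

Let G be a standard Gaussian matrix of order r = ⌈D⌉ + kq = (1+o(1))D. The same pattern contributes at least $rD^{\nu-1}$ to $\mathbb E\,\mathrm{tr}(G^kG^{k\top})^q$, where no pattern contributes negatively. Thus

$$\mathbb E\|\Pi\|^{2q}\le N(s/D)^{kq}\,\mathbb E\|G^k\|^{2q}.$$

By [20], $\limsup_{r\to\infty}\|(G/\sqrt r)^k\|\le k+1$ almost surely, for each fixed k. So the set of matrices with ‖G‖ ≤ 3√r and $\|G^k\|\le(k+2)r^{k/2}$ eventually has probability at least ½. By Gaussian isoperimetry, the Frobenius distance Δ from G to this set satisfies ℙ(Δ > x) ≤ exp(−x²/2). Moreover,

$$r^{-k/2}\|G^k\|\le k+2+(3+\Delta/\sqrt r)^k-3^k .$$

Since q = o(r), it follows that $\mathbb E\|\Pi\|^{2q}\le N\big((k+3)^2(sr/D)^k\big)^q$ for large N.

Choose k with $4(k+3)^2s^k<1/3$. Markov's inequality gives $\mathbb P(\|\Pi\|>1/2)\le N^{-c-2}$. The case k = 1 gives the same bound for ℙ(‖A[t]‖ > 7). A union bound and submultiplicativity finish the proof. ∎

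Write g[t] = y[t−1]/√v. Given the graph, all variables are jointly Gaussian, and the covariances below are conditional on the graph. Call a sequence of vectors f[t] *flat* if it is supported on one set of O(d) nodes other than n and its entries are $O(d^{-1/2})$.

**Lemma 3.** *Whp the following hold over the times t ≥ 1 of a window.*

*(a) Fix η ∈ (0, 1]. Let 𝒮 = Pa ∪ 𝒮₀, where 𝒮₀ is any set of at most ηd nodes other than n, and let $\xi[t]=(u_n[t],g_{\mathcal S}[t])$. The covariance of each ξ[t] is within Cη of the identity. The covariance of the stacked vector $(\xi[t])_t$ is within C√η of the identity. The constant C does not depend on η.*

*(b) Let f and f′ be flat. Suppose that f is supported on Pa and that the support of f′ contains O(1) children of n. Put $r[t]=u_n[t]+f[t]^\top g[t]$ and $\zeta[t]=f'[t]^\top g[t]$. Then, uniformly and in operator norm,*

$$\mathrm{Cov}(r)=\mathrm{diag}(1+\|f[t]\|^2)+o(1),\qquad \mathrm{Cov}(r,\zeta)=\mathrm{diag}(f[t]^\top f'[t])+o(1).$$

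*Proof:* Stack all times, so that y = **R**u with **R** = (I − **A**)⁻¹, where **A** shifts time by one step and multiplies by A[t]. Lemma 2 gives $\|\mathbf A^i\|\le C\theta^i$.

Let **O** be the off-diagonal part of $\mathbf A\mathbf A^\top$. By (5) and Lemma 1, the diagonal part is sI + o(1), except at the starting time, whose effect at t ≥ 0 is exponentially small. The identity $\mathbf R(I-\mathbf A\mathbf A^\top)\mathbf R^\top=\mathbf R+\mathbf R^\top-I$ therefore gives, at times t ≥ 0,

$$\frac{\mathrm{Cov}(y)}v=I+\sum_{a\ge1}(\mathbf A^a+\mathbf A^{a\top})+\sum_{a,b\ge0}\mathbf A^a\mathbf O\mathbf A^{b\top}+o(1). \tag{6}$$

The series converge geometrically, so it suffices to bound each fixed term. Each term shifts time by a fixed amount, so its norm is the largest norm of its time slices. Its entries are sums over non-backtracking walks of length k = a or k = a + b + 2, and are therefore $O_k(d^{-k/2})$. The collection of terms is closed under transposition.

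*Length k ≥ 3.* Every O(d) × O(d) submatrix has Frobenius norm o(1).

*Length 2.* A walk from j ≠ n to p ∈ Pa can be extended to n without backtracking, unless its last edge is directed from p to n. This exception occurs only in **A**², and only when j is a child of n. In all other cases, Lemma 1 shows that row j has O(1) nonzero entries in the columns Pa. Any O(d) such rows have Frobenius norm o(1) on those columns.

The rows of children contribute O(√η) in (a) and o(1) in (b). The block 𝒮₀ × 𝒮₀ contributes O(η).

*Length 1.* By Lemma 1, Pa spans O(1) edges, each j ≠ n has O(1) edges to Pa, and 𝒮₀ spans O(ηd) edges. The Frobenius norm on 𝒮 is thus O(√η). In (b), the two supports span O(d) edges, each contributing $O(d^{-3/2})$ to the bilinear form.

Among the terms of length 1 or 2, only **O** acts at equal times, and it contributes O(η).

Finally, Cov(y, u) = **R**. In its columns for node n, each term $\mathbf A^a$ with a ≥ 2 has norm o(1) on O(d) rows. The term **A** involves only children of n, and contributes O(√η) in (a) and o(1) in (b). At equal times, $u_n[t]$ is independent of g[t]. ∎

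We also need a standard inequality. If ξ ~ 𝒩(0, Σ) and Q is symmetric, then

$$\mathbb P\Big(|\xi^\top Q\xi-\mathrm{tr}\,\Sigma Q|>2\|\Sigma\|\big(\|Q\|_F\sqrt\lambda+\|Q\|\lambda\big)\Big)\le2e^{-\lambda}. \tag{7}$$

It follows as in [21, Lemma 1], by diagonalization and the bound $\log\mathbb E\exp(x(\chi_1^2-1))\le x^2/(1-2|x|)$ for |x| < ½.

## Appendix B. Proof of Theorem 1

We first construct a deterministic profile of residual variances, and then show that the algorithm stays below it.

### 1) The profile

Fix ε ∈ (0, 1) and put h′ = (1+ε)³h. Let z = vw², and let $\bar z$ be an upper bound on z. Choose ℓ₀ and an integer m such that

$$\mathbb E[Z;\ell>\ell_0]+4\bar z/m\le\varepsilon/4.$$

For an edge with ℓ ≤ ℓ₀, let k be the number of whole blocks in its life. For other edges let k = 0. Then k ≤ K := ⌈mℓ₀⌉. In expectations, the birth time is uniform within a block.

The variable Z′ = zk/m satisfies Z′ ≤ Z and 𝔼(Z − Z′) ≤ ε. Define $\Phi_\varepsilon$ by (2) with Z′ and h′ in place of Z and h. Then $\Phi_\varepsilon\to\Phi$ uniformly as ε → 0.

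At round i, block i − x has *age* x. A *profile* is a sequence $V_x\in[1,\infty]$, x ∈ ℤ, with $V_x=\infty$ for x < 0. Define

$$I_\beta(V)=\frac zm\sum_{x=\beta-k+1}^{\beta}\frac1{V_x},\qquad p_x(V)=\mathbb E\Big[\frac zm\sum_{\beta=x}^{x+k-1}\mathbf 1\{I_\beta(V)\le2h'\}\Big].$$

Here $I_\beta$ measures the evidence for an edge whose first whole block has age β. The quantity $p_x$ is the interference at age x from edges with insufficient evidence. From the definition,

$$|p_x-p_{x-1}|\le\bar z/m\le\varepsilon/16. \tag{8}$$

**Lemma 4.** *For every $\bar V\ge1$ and integer M ≥ 1, there is a profile with $V_x=\bar V$ for x ≥ M such that:*

*(a) $V_x=\max\{\bar V,1+p_x(V)\}$ for 0 ≤ x < M;*

*(b) $1+p_0(V)\le\exp\Phi_\varepsilon(\bar V)$;*

*(c) $\Phi_\varepsilon(V_x)\le(1+\frac{K+1}M)\Phi_\varepsilon(\bar V)$ for some 0 ≤ x < M.*

*Proof:* Choose $V_0,\dots,V_{M-1}\in[\bar V,\infty)$ to minimize the continuous coercive function

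$$\mathcal F(V)=\sum_{x=0}^{M+K}\big[\psi(V_x)+\mathbb E\min\{I_x(V),2h'\}\big].$$

(a) Freeze, at the minimizer, which argument attains each minimum, choosing the first in case of a tie. This gives an upper bound on 𝓕 that is exact at V, so V minimizes it too. As a function of the x-th coordinate U, the bound is $\log U+(1+p_x(V))/U$ plus a constant. This proves (a).

(b) The profile with $V'_x=V_{x+1}$ for x ≥ 0 is admissible, and

$$I_{\beta-1}(V')=I_\beta(V)-\frac z{mV_0}\mathbf 1\{\beta<k\}\qquad(\beta\ge0).$$

Passing from V to V′ removes ψ(V₀) and adds $\Phi_\varepsilon(\bar V)$ at the far end. It increases none of the remaining minima, and it decreases those with $I_\beta(V)\le2h'$ by the full amount displayed. Hence

$$0\le\mathcal F(V')-\mathcal F(V)\le\Phi_\varepsilon(\bar V)-\psi(V_0)-p_0/V_0\le\Phi_\varepsilon(\bar V)-\log(1+p_0).$$

(c) For k ≥ 1, concavity shows that $\min\{I_\beta,2h'\}$ is at least the average of $\min\{Z'/V_x,2h'\}$ over β − k < x ≤ β. Summing over β gives $\mathcal F(V)\ge\sum_{0\le x<M}\Phi_\varepsilon(V_x)$. Comparison with the constant profile gives $\mathcal F(V)\le(M+K+1)\Phi_\varepsilon(\bar V)$. ∎

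### 2) One round of the algorithm

Fix X > K. Put $\alpha[t]=\sqrt v\,a_n[t]$, so that $y_n[t]=u_n[t]+\alpha[t]^\top g[t]$. Write $\langle\cdot\rangle_b$ for the average over block b, and let $\alpha_b=\langle\alpha\rangle_b$. Let $\alpha_b^{\mathcal L}$ agree with $\alpha_b$ on 𝓛 and vanish elsewhere, and define

$$\sigma_b^2(\mathcal L)=1+\big\langle\|\alpha[t]-\alpha_b^{\mathcal L}\|^2\big\rangle_b .$$

Let $\hat\alpha_b$ be √v times the least-squares fit on block b. The constant η is chosen last, and the constants C do not depend on it.

**Lemma 5.** *For sufficiently small η, with the seed or with $\mathcal D_0=\emptyset$, the following hold whp at every round i.*

*(a) $\mathcal D_i$ has fewer than ηd false nodes.*

*(b) $\|\hat\alpha_i-\alpha_i^{\mathcal L_i}\|\le C\sqrt\eta$. The average squared prediction error on block i+1 is within C√η of $1+\langle\|\alpha[t]-\hat\alpha_i\|^2\rangle_{i+1}$.*

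*(c) $\mathcal D_i$ contains all but $\sqrt\eta\,d$ of the nodes $j\notin\mathcal L_i$ that satisfy*

$$B\sum_b\frac{\alpha_{b,j}^2}{\sigma_b^2(\mathcal L_i)}\ge2(1+\varepsilon)^2\log N,$$

*where b ranges over the blocks used in round i.*

*Proof:* Take the window formed by blocks i − 4X, …, i + 1, and recall that d log N = hmB. We establish two events that hold uniformly over all possible lists, which accounts for the reuse of data.

*First event.* Let $\tilde u_b[t]=u_n[t]+(\alpha[t]-\alpha_b)^\top g[t]$. For every block b ≥ 1 of the window and every 𝒮 = Pa ∪ 𝒮₀ with |𝒮₀| ≤ (3X+2)ηd, the sample second-moment matrix of $(\tilde u_b,g_{\mathcal S})$ is within C√η of

$$\mathrm{diag}\big(1+\langle\|\alpha[t]-\alpha_b\|^2\rangle_b,\ I\big). \tag{9}$$

Its mean is within Cη of (9), by Lemma 3(a) and because $\langle\alpha-\alpha_b\rangle_b=0$. Testing against a unit vector gives a quadratic form with ‖Q‖ ≤ C/B and $\|Q\|_F\le C/\sqrt B$. There are exp(O(ηB)) sets 𝒮₀, and a ¼-net of the sphere has exp(O(d)) points. The claim follows from (7) with λ = CηB.

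*Second event.* For a list 𝓛, define $r_b^\circ[t]=u_n[t]+(\alpha[t]-\alpha_b^{\mathcal L})^\top g[t]$. This depends only on 𝓛 ∩ Pa, for which there are exp(O(d)) choices. For every 𝓛 and every set 𝒩 of ν = ⌈ηd⌉ false nodes,

$$B\sum_b\frac{\|\langle g_{\mathcal N}\,r_b^\circ\rangle_b\|^2}{\sigma_b^2(\mathcal L)}\le2(1+\varepsilon/2)\,\nu\log N . \tag{10}$$

To prove this, write the square root of the left side as the supremum, over $\sum_b\|f_b\|^2=1$, of

$$\sum_b\frac1{\sqrt B\,\sigma_b}\sum_{t\in b}\big(f_b^\top g_{\mathcal N}[t]\big)\,r^\circ_b[t].$$

The two factors involve disjoint coordinates of ξ[t]. Hence this quadratic form has $\|Q\|_F^2=1/2$ and ‖Q‖ ≤ C/√B. By Lemma 3(a), its mean is at most Cη√B.

Apply (7) with λ = (1+ε/4)ν log N, which is of order ηB. The form is at most $(1+C\sqrt\eta)\sqrt{2\lambda}$, except with probability 2 exp(−λ). The sets 𝒩, the lists, and a net of any fixed precision give $N^{\nu}\exp(O(d))=N^{(1+o(1))\nu}$ cases in all. This proves (10) for small η.

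*Induction on i.* By (a) for earlier rounds, $\mathcal L=\mathcal L_i$ has at most 3Xηd nodes outside Pa. The normal equations and (9) give $\|\hat\alpha_b-\alpha_b^{\mathcal L}\|\le C\sqrt\eta$. Applying (9) on block i+1 then gives (b).

Since $r_b=r_b^\circ-(\hat\alpha_b-\alpha_b^{\mathcal L})^\top g$, (9) also gives

$$\langle r_b^2\rangle_b=\sigma_b^2+O(\sqrt\eta),\qquad\langle g_j^2\rangle_b=1+O(\sqrt\eta),\qquad\|\langle g_{\mathcal N}(r_b-r_b^\circ)\rangle_b\|\le C\eta$$

for 𝒩 disjoint from 𝓛. The last bound is the product of an off-diagonal block and a coefficient error, each O(√η). By (10), the scores of any ν unlisted false nodes therefore sum to at most (1+C√η)·2(1+ε/2)ν log N. For small η they cannot all exceed the threshold, which proves (a).

Finally, (9) gives

$$\sum_{j\in\mathrm{Pa}\setminus\mathcal L}\ \sum_b\big(\langle g_jr_b\rangle_b-\alpha_{b,j}\big)^2\le C\eta.$$

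For all but $\sqrt\eta\,d$ of these nodes, B times the inner sum is at most C√η log N. If such a node satisfies the inequality in (c), the triangle inequality shows that its score is at least $(1-C\eta^{1/4})\,2(1+\varepsilon)^2\log N$. This exceeds the threshold for small η. ∎

Say that *round i obeys V* if $\sigma^2_{i-x}(\mathcal L_i)\le V_x+\varepsilon$ for all 0 ≤ x < min(X, i). Round 0 obeys every profile.

**Lemma 6.** *Fix a profile V. For small η, the following holds whp. Suppose that round i obeys V, and that either the procedure is seeded or i ≥ 2X. Then for i < i′ ≤ i + X:*

*(a) Consider the edges into n born after time 0 whose first whole block has age β < X at round i, with $I_\beta(V)>2h'$. All but $C\sqrt\eta\,d$ of them have their source in $\mathcal L_{i'}$.*

*(b) $\sigma^2_{i-x}(\mathcal L_{i'})\le1+p_x(V)+\varepsilon/2$ whenever −1 ≤ x ≤ X − K and i − x ≥ 1.*

*Proof:* Discard the O(1) edges with repeated sources. They affect σ² by o(1).

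(a) For such an edge, with source j,

$$B\sum_b\frac{\alpha_{b,j}^2}{\sigma_b^2}\ge\frac{I_\beta(V)\log N}{(1+\varepsilon)h}>2(1+\varepsilon)^2\log N .$$

By Lemma 5(c), apart from $\sqrt\eta\,d$ exceptions, $j\in\mathcal D_{i''}$ for some i″ ∈ [i−3X, i]. If i″ ≥ i − X, then $j\in\mathcal L_{i'}$. Otherwise the edge was not yet born at round i″, so j was false at that round. By Lemma 5(a), this accounts for at most 3Xηd nodes.

(b) An edge contributes at most z/d to $\sigma_b^2-1$, where b = i − x. It contributes nothing if it misses the block, or if it covers the block and its source is listed.

By (5), the edges that are born or die in the block contribute at most $2\bar z/m+o(1)$. Those that cover it and have ℓ > ℓ₀ contribute at most 𝔼[Z; ℓ > ℓ₀] + o(1). The other covering edges with $I_\beta\le2h'$ contribute at most $p_x(V)+o(1)$.

Each remaining edge has β ≤ x + K − 1 < X. If it was born after time 0, it falls under (a). If not, then b ≤ K and i ≤ X, so the procedure is seeded and the source lies in $\mathcal D_0\subset\mathcal L_{i'}$. The total is at most $p_x(V)+\varepsilon/4+C\sqrt\eta$. ∎

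### 3) Completion of the proof

Let $\bar V$ be the largest minimizer of $\Phi_\varepsilon$, and take the profile of Lemma 4. For large M, part (c) of that lemma gives an age x\* < M with $V_{x^*}\le\bar V+\varepsilon/2$. Set X = M + K + 1.

We show by induction that every round i obeys V. For an age x < M, apply Lemma 6(b) to round i − 1. With (8) and Lemma 4(a), it gives

$$\sigma^2_{i-x}(\mathcal L_i)\le1+p_{x-1}+\varepsilon/2\le1+p_x+\varepsilon\le V_x+\varepsilon. \tag{11}$$

For x ≥ M, apply Lemma 6(b) to the earlier round at which the block had age x\*. It gives the bound $V_{x^*}+\varepsilon/2\le\bar V+\varepsilon$, which completes the induction.

By (11) and Lemma 4(b), $\sigma_i^2(\mathcal L_i)\le\exp\Phi_\varepsilon(\bar V)+\varepsilon$. At most (4/m + o(1))d edges are born or die in blocks i and i+1. Hence, for t in block i+1,

$$1+\|\alpha[t]-\alpha_i^{\mathcal L_i}\|^2\le\exp\Phi_\varepsilon(\bar V)+2\varepsilon .$$

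Since $\Phi_\varepsilon(\bar V)\to\Phi^*$ as ε → 0, Lemma 5(b) proves part 1.

An edge born in block b has β = X − 1 at round b + X, so $I_\beta=Z'/\bar V$. Every limit point of $\bar V$ as ε → 0 minimizes Φ, and Z′ → Z in probability. Therefore

$$\mathbb P(Z>2hV_+,\ Z'\le2h'\bar V)\to0.$$

Part 2 follows from (5), Lemma 6(a) and Lemma 5(a), by choosing first ε and then η small. ∎

## Appendix C. Proof of Theorem 2

Fix n and 𝒲, and put L = HΛ. Let ℰ be the set of edges into n whose whole life lies within the span of 𝒲, and let J be the vector of their sources. Let 𝒢 contain the entire graph process except J. It includes all the side information in the theorem. Given 𝒢, the vector J is uniform.

For a set 𝒥 of possible source vectors, define

$$\mathsf P(\mathcal J)=(N-1)^{-|\mathcal E|}\sum_{J'\in\mathcal J}\ \prod_{t\in\mathcal W}\varphi\big(y_n[t]-a_n^{J'}[t]^\top y[t-1]\big),$$

$$\mathsf C(\mathcal J)=-\frac2L\log\mathsf P(\mathcal J)-\log(2\pi e).$$

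Here φ is the standard Gaussian density, and $a_n^{J'}$ is the row obtained by replacing J with J′. Write 𝖯 and 𝖢 when 𝒥 contains all vectors.

Given 𝒢, the density of the record is 𝖯 times the remaining Gaussian factors of (1), and those factors do not involve J. So the posterior probability of 𝒥 is 𝖯(𝒥)/𝖯. Two consequences hold whp, since L/log N → ∞.

**(F1)** *If a given causal predictor has average squared error at most a constant E on 𝒲, then 𝖢 ≤ log E + o(1).*

Let 𝖰 be the product over 𝒲 of the Gaussian densities of variance E centered at the predictions, evaluated at $y_n[t]$. Replacing 𝖯 by 𝖰 gives another probability density for the record, so 𝔼[𝖰/𝖯] ≤ 1. On the stated event, $\mathsf Q\ge(2\pi eE)^{-L/2}$. Markov's inequality gives (F1). This is Barron's argument [22].

**(F2)** *In a family of exp(o(L)) sets determined by 𝒢 and the record, every member containing J satisfies 𝖢(𝒥) ≤ 𝖢 + o(1).*

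Indeed, for fixed γ > 0, the members of posterior probability below exp(−γL) have total posterior probability at most exp(−γL + o(L)).

Let 𝒯 be the set of J′ for which at most a large constant number of the edges into n in Γ have a source that is repeated or is a child of n. This set is determined by 𝒢, and J ∈ 𝒯 whp by Lemma 1. For U ⊂ ℰ, with $z_e=vw_e^2$, put

$$V_t(U)=1+\sum_{e\in U\text{ alive at }t}\frac{z_e}d,\qquad F(U)=\frac1L\Big(2|\mathcal E\setminus U|\log N+\sum_{t\in\mathcal W}\log V_t(U)\Big).$$

**Lemma 7.** *Whp, for every ℰ₀ ⊂ ℰ,*

$$\mathsf C\big(\{J'\in\mathcal T:\ J'=J\text{ on }\mathcal E_0\}\big)\ge\min_{U\subset\mathcal E\setminus\mathcal E_0}F(U)-o(1).$$

*Proof:* Condition on the true graph. The *pattern* of J′ consists of the set S of edges to which J′ assigns a source in Pa, together with those sources. There are at most $(|\mathrm{Pa}|+1)^{|\mathcal E|}$ patterns. This number is exp(O(d log d)) = exp(o(L)), by A1.

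For J′ ∈ 𝒯, the residual inside φ equals r[t] − ζ[t], with r and ζ as in Lemma 3(b). Here f is supported on Pa and depends only on the pattern, whereas f′ collects the edges outside S and vanishes on Pa. Thus Cov(r, ζ) = o(1), and we can write ζ = Wr + ζ′ with ζ′ independent of r and ‖W‖ = o(1). If q is the density of r, then

$$\mathbb E\,\frac{\prod_t\varphi(r[t]-\zeta[t])}{q(r)}=\mathbb E\int\prod_t\varphi\big(((I-W)x-\zeta')_t\big)\,dx=\frac1{|\det(I-W)|}=\exp(o(L)).$$

The vectors with a given pattern have prior probability at most $(N-1)^{-|S|}$. By Markov's inequality and a union bound, whp the members of 𝒯 with any one pattern contribute at most $N^{-|S|}q(r)\exp(o(L))$ to 𝖯.

By Lemma 3(b) and chi-square concentration, whp for all these patterns,

$$-2\log q(r)\ge L\log(2\pi e)+\sum_t\log(1+\|f[t]\|^2)-o(L).$$

Let U consist of the edges of ℰ whose true source is not repeated and does not occur in the pattern. Then |ℰ∖U| ≤ |S| + O(1) and $1+\|f[t]\|^2\ge V_t(U)$. If J′ = J on ℰ₀, then U avoids ℰ₀. Summing over patterns proves the lemma. ∎

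**Lemma 8.** *For each δ > 0 there is κ > 0 with the following property. For each γ > 0 and all large H, whp F(U) ≥ Φ\* − γ for every U. Moreover, F(U) ≥ Φ\* + κ − γ whenever ℰ∖U contains at least δHd/2 edges with $Z<2hV_-$.*

*Proof:* Choose ρ ∈ (0, ½) such that $\mathbb P\big(2h(V_--2\rho)<Z<2hV_-\big)\le\delta/10$. Call an edge *regular* if 1/ℓ₁ ≤ ℓ ≤ ℓ₁. Let π₁ be the probability that an edge is not regular, so that π₁ → 0 as ℓ₁ → ∞. Call a time *interior* if it is more than ℓ₁Λ from both ends of 𝒲. Regular edges alive at an interior time belong to ℰ.

Write $\log V_t=\psi(V_t)+(V_t-1)/V_t$. Spread the charge 2 log N = 2hΛ/d of each regular edge outside U evenly over its life. Dropping nonnegative terms gives

$$F(U)\ge\frac{1-o(1)}L\sum_{t\text{ interior}}\Big[\psi(V_t)+\sum_{e\text{ regular, alive at }t}\frac{c_{e,t}}{d\,\ell_e}\Big], \tag{12}$$

where $c_{e,t}=Z_e/V_t$ for e ∈ U and $c_{e,t}=2h$ otherwise.

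Always $c_{e,t}\ge\min\{Z_e/V_t,2h\}$. Apply (5) on a finite grid of values of 1/V ∈ [0, 1], and use Lipschitz continuity in 1/V. This shows that the bracket in (12) is at least $\Phi(V_t)-2h\pi_1-o(1)$. Taking ℓ₁ and then H large proves the first claim.

For the second claim, let ℳ be the set of regular edges in ℰ∖U that have $Z\le2h(V_--2\rho)$ and are alive only at interior times. By (5), |ℳ| ≥ δHd/4 when ℓ₁ and then H are large. Let $\mu_t$ be the sum of $1/(d\ell_e)$ over the edges of ℳ alive at t. Then $\mu_t\le2$ and $\sum_t\mu_t\ge(1-o(1))\delta L/4$.

If $V_t\le V_--\rho$, then $\Phi(V_t)$ exceeds Φ\* by a positive constant that does not depend on ℓ₁ or H. Otherwise, every e ∈ ℳ has $c_{e,t}$ at least 2hρ/v above the minimum used earlier. In both cases the bracket is at least

$$\Phi^*+\kappa_1\mu_t-2h\pi_1-o(1),$$

with κ₁ > 0 independent of ℓ₁ and H. The claim follows with κ = κ₁δ/4. ∎

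*Proof of part 1.* We may assume δ < E\*. Apply (F2) to 𝒯, and Lemma 7 with ℰ₀ empty. With Lemma 8, they give 𝖢 ≥ Φ\* − γ − o(1). An average error of at most E\* − δ would give 𝖢 ≤ log(E\* − δ) + o(1) by (F1). These bounds are incompatible for small γ.

*Proof of part 2.* The seed is determined by 𝒢, so (F1) applies to Procedure 1. By Theorem 1, with any tolerance δ′, its average error on 𝒲 is at most (1 + 2/H)(E\* + δ′). Hence 𝖢 ≤ Φ\* + κ/3 whp, for large H.

Let 𝓛 be the estimator's list. Consider all subsets of 𝒯 obtained by prescribing sources from 𝓛 for some of the edges in ℰ. There are at most $(|\mathcal L|+1)^{|\mathcal E|}=\exp(o(L))$ of them. Let ℰ₀ be the set of edges in ℰ whose true source is in 𝓛. The set in Lemma 7 belongs to this family and contains J. Therefore

$$\mathsf C\ge\min_{U\subset\mathcal E\setminus\mathcal E_0}F(U)-o(1).$$

By (5), at most 2d of the edges born in 𝒲 lie outside ℰ. If part 2 failed and H ≥ 4/δ, then ℰ₀ would contain at least δHd/2 edges with $Z<2hV_-$. Lemma 8 with γ = κ/3 would then give 𝖢 ≥ Φ\* + 2κ/3 − o(1), a contradiction. ∎

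## Appendix D. Proof of Theorem 3

We use the notation of Appendix B. Fix $\bar V\in(V_c,v+1)$. There is γ > 0 such that, for all small ε,

$$1+\mathbb E[Z';Z'\le2h'U]\le U-\gamma\qquad\text{for all }U\in[\bar V,v+1]. \tag{13}$$

Otherwise, compactness and the reverse Fatou lemma would give some $U\ge\bar V$ with 1 + 𝔼[Z; Z ≤ 2hU] ≥ U, which is impossible above $V_c$.

Put $U_j=\max\{\bar V,v+1-j\gamma\}$ and $x_j=j(K+1)$. Let j\* be the first index with $U_{j^*}=\bar V$. Set $M=x_{j^*}$ and X = 2M + K + 1.

*Old blocks.* We claim that, for j ≤ j\*, every round i ≥ (j+2)X obeys the profile equal to $U_j$ at ages $x\ge x_j$ and to ∞ at smaller ages. For j = 0, this holds because σ² ≤ v + o(1) for every list.

For the j-th profile, the interference at age $x_j+K$ equals $\mathbb E[Z';Z'\le2h'U_j]$. A block of age in $[x_{j+1},X)$ had age $x_j+K$ in one of the preceding X rounds. Lemma 6(b) and (13) therefore give the claim for j + 1.

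*Recent blocks.* Let V be the profile of Lemma 4 for $\bar V$ and M, and define its shifts by $V^{(a)}_x=V_{x-a}$. Since $V_x\ge\bar V$, round (j\*+2)X obeys $V^{(M)}$.

Suppose that this round or a later one obeys $V^{(a)}$, where 0 ≤ a ≤ M, and let a′ = max(a−1, 0). In the next round, Lemma 6(b) and (8) bound σ² at each age a′ ≤ x < a′ + M by

$$1+p_{x-1-a}(V)+\varepsilon/2\le1+p_{x-a'}(V)+\varepsilon\le V_{x-a'}+\varepsilon .$$

At larger ages, the claim for j\* gives the bound $\bar V+\varepsilon$. So the next round obeys $V^{(a')}$.

After M further rounds, every round obeys V, and (11) holds from the following round on. Only finitely many profiles were used, so all applications of Lemma 6 hold together whp. The last part of Appendix B now gives the conclusions of Theorem 1 with error $\exp\Phi(\bar V)$ and energy threshold $2h\bar V$. Letting $\bar V\downarrow V_c$ completes the proof. ∎
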